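# Limits of partially quantum backtracking search

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint programming solver explores a tree, calling a propagation function at every node. Booth, O'Gorman, Marshall, Hadfield and Rieffel proposed searching this tree in chunks when a quantum processor can make only $D$ such calls coherently. We determine, up to polylogarithmic factors, how far this can be improved when branching is two-way and propagation is a black box.

Our main result concerns unsatisfiable random trees whose nodes are pruned independently, with a probability that does not decrease with depth. For bounded-error algorithms, the best speedup in the expected number of calls is $\max\{D^{1/3},D/w\}$, provided the resulting cost is at least $D$. Here $w$ is the expected size of the tree divided by the largest expected size of a level. For worst-case trees with $T$ nodes and depth $L$, where $2L\le T\le 2^{L/2}$ and $D\le\sqrt{TL}$, the optimal cost is $\min\{T,TL/D\}$, against the bound $TL^2/D$ for chunky search. The lower bounds follow from a weighted adversary method for noisy queries, and one algorithm matches both.

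## 1 Introduction

Constraint programming (CP) solves a combinatorial problem by alternating branching with inference. Inference cuts off branches at depths that cannot be predicted, so the search tree is irregular and is known only through exploration. Quantum walks can still search it. A tree with $T$ nodes and depth $L$ can be tested for a solution with $O(\sqrt{TL})$ calls to the propagation function [2].

That algorithm must stay coherent for about $\sqrt{TL}$ calls, and $T$ is typically exponential. Booth et al. [1, Sec. 6.2.2] therefore introduced *chunky* quantum tree search, which covers the tree by smaller subtrees and searches them in turn. If the processor can sustain $D$ coherent calls, their analysis gives a total of $\tilde O(TL^2/D)$. Throughout, $\tilde O$ hides factors polylogarithmic in $L$ only.

For unstructured search, $D$ coherent calls give a speedup by a factor of $D$ [9]. It is natural to hope for the same in backtracking, at least on typical trees. We show that this fails even for trees produced by independent random pruning. The reason can be seen heuristically. Most nodes of such a tree lie near its widest level, where a node has one child on average. There, a subtree of height $h$ has about $h^2$ nodes and takes about $h^{3/2}$ coherent calls to search. Setting $h^{3/2}=D$ saves a factor of only $D^{1/3}$.

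Our contributions, all for two-way branching and black-box propagation, are the following.

i. **Random trees.** Suppose nodes are pruned independently, with a probability that does not decrease with depth. Let $\bar T$ be the expected size, let $w$ be its ratio to the largest expected level size, and put $\sigma=\max\{D^{1/3},D/w\}$. Every algorithm with bounded error on all instances needs $\Omega(\bar T/\sigma)$ expected calls to refute such a tree. Conversely, $(\bar T/\sigma+D)\,\mathrm{polylog}(LD)$ expected calls suffice.

ii. **Size and depth.** For $2L\le T\le2^{L/2}$ and $D\le\sqrt{TL}$, the worst-case cost is $\min\{T,TL/D\}$ up to factors polylogarithmic in $L$. One factor of $L$ can be removed from the bound of [1], and the other cannot. In particular, $D\le L$ allows no more than a constant worst-case speedup.

iii. **Node heights.** Let $2\le s\le D$ and $8sD\le T$. If at most a $1/s^2$ fraction of the nodes have height at least $D/s$, then $\tilde O(T/s)$ calls suffice. For any tree that violates this condition, $\Omega(T/(s\log s))$ calls are needed in the worst case over trees whose height profile is bounded by that tree's.

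Section 2 introduces search trees and the random model, and Section 3 reviews earlier work. Section 4 specifies the quantum resources. The lower bounds are proved in Section 5 and the upper bounds in Section 6. Section 7 lists what remains open.

## 2 Backtracking background

### 2.1 Search trees

With two-way branching, every node has either two ordered children or none. A bound $L\ge2$ on the depth is given. We name a node by its *address*, the binary string of branching decisions leading to it. The *level* of an address $a$ is its length $|a|$. A node counts as its own ancestor and descendant.

An *instance* $x$ assigns to each address the flag returned by propagation. Internal nodes have $x(a)=*$ and solution leaves have $x(a)=1$. Infeasible leaves, and addresses outside the tree, have $x(a)=0$. The instance is *satisfiable* if it has a solution leaf. As in [1], $T$ is the number of nodes, and $T_{\mathcal A}$ is the number visited by a depth-first search that stops at the first solution.

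**Definition 2.1 (Height profile).** The *height* of a node is the largest distance from it to a descendant. The *profile* of a tree is the function $m$, where $m(h)$ is the number of nodes of height at least $h$.

### 2.2 Random trees

**Definition 2.2 (Independent pruning).** Fix probabilities $\pi_0,\dots,\pi_{L-1}$ and set $\pi_L=0$. Starting from the root, each node on level $j$ is independently internal with probability $\pi_j$, and is otherwise an infeasible leaf. The model is *monotone* if $\pi_0\ge\pi_1\ge\dots\ge\pi_L$.

The expected size of level $j$ is $W_j=\prod_{i<j}2\pi_i$. We set $W_j=0$ for $j<0$ and $j>L$, and write
$$\bar T=\sum_jW_j,\qquad W=\max_jW_j,\qquad w=\bar T/W .$$

**Example 2.3.** Let $\pi_j=1-j/L$. Then $\bar T=2^{\Theta(L)}$, and $W_j$ falls off like a Gaussian of width $\Theta(\sqrt L)$ around $j=L/2$, so $w=\Theta(\sqrt L)$. For $D$ polynomial in $L$, our results give an optimal speedup of $D^{1/3}$ up to $D=L^{3/4}$ and of $D/\sqrt L$ beyond, apart from logarithms. The bound for chunky search guarantees no speedup below $D=L^2$.

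The following estimates are proved in Appendix A. Let $q_j(h)$ be the probability that a node on level $j$ has height at least $h$.

**Lemma 2.4.** *Let $h\ge1$.*

(a) *In every model, $\mathbb E\,m(h)\le2\bar T/h$. Moreover, $q_j(h)\le4/h$ whenever $W_j\ge W/2$.*

(b) *In a monotone model, $\mathbb E\,m(h)\le32\,\bar T\,2^{-h/(4w)}$.*

(c) *In a monotone model, $J=\{j:W_j\ge W/2,\ \pi_j\le1/\sqrt2\}$ is an interval of at least $w/8$ levels.*

## 3 Related work

Montanaro [2], building on Belovs [3], introduced quantum-walk backtracking, and Jarret and Wan [5] lowered the cost of finding a solution. Ambainis and Kokainis [4] used tree size estimation to replace $T$ by $T_{\mathcal A}$, and Chakrabarti et al. [6] improved the depth dependence of that result. None of these works limits coherence.

Chunky search [1] uses about $T_{\mathcal A}/\chi$ chunks of $\chi$ nodes, each costing $\tilde O(\sqrt{\chi L^3})$ calls. The product is $\tilde O(T_{\mathcal A}\sqrt{L^3/\chi})$. (The total printed in [1] has $T_{\mathcal A}$ under the root, which we take to be a misprint.) Its phase estimations have length about $D=\sqrt{\chi L}$, which gives $\tilde O(T_{\mathcal A}L^2/D)$. Rennela et al. [7] limit the number of qubits instead. Bindel et al. [8] estimate the cost of particular depth-limited backtracking strategies for lattice enumeration.

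For unstructured search on $N$ items, Sun and Zheng [9] proved that $\Theta(N/D+\sqrt N)$ queries are optimal. Hamoudi, Liu and Sinha [10] and Rosmanis [11] obtained analogous bounds for noisy oracles. Recently, Ambainis, Gilyén and Kokainis [12] settled two-level AND-OR trees by an adversary-style argument. Agarwal, Rao and Song [13] proved a lower bound of order the noise rate times the fractional block sensitivity. These results leave room for a speedup of order $D$, which ours must exclude.

Our method combines the weighted adversary bound [14] with an idea from [11, 13, 15], which is to follow the part of the state in which noise has not revealed a difference between the inputs. As in [12], progress is charged to the query weight on one block of the input. Resampling the tail of a hidden path goes back to Aaronson [16]. Independent pruning is a classical model of backtracking [17]. We also use size-biased trees [18], a survival estimate in the style of Agresti [19], isolation by hashing [20], and a tree partition in the style of Frederickson [21].

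## 4 Quantum resources and data access

A *query* is the unitary $O_x$ that adds $x(a)$, encoded modulo 3, to an answer register, controlled on the address $a$. Our lower bounds allow any address to be queried. Our algorithm only moves between adjacent nodes, so each of its queries takes $O(1)$ applications of the propagation and branching operators of [1, Sec. 6.3].

An algorithm is *correct* on an instance if it halts with probability one and decides satisfiability with error at most $1/3$. We consider two ways of limiting it, each with an integer parameter $D\ge1$.

**Bounded coherence.** A classical controller adaptively launches *runs*. A run is a quantum circuit with at most $D$ queries, after which all qubits are measured. A classical query is a run of length one. The cost is the total number of queries.

**Noisy queries.** Memory and non-query gates are perfect. At each query, independently with probability $p$, the address register is measured. The algorithm is told when this happens and what the outcome is.

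An algorithm of coherence $D$ can be executed at noise rate $1/(2D)$ by restarting every disturbed run [10]. An attempt is undisturbed with probability at least $1/2$, regardless of the state. The output distribution is therefore unchanged, and the expected cost at most doubles. An algorithm designed for one noise rate can also be executed at any smaller rate, by supplying the missing measurements itself.

We call an algorithm *$D$-limited* if it has coherence $D$ or operates at noise rate $1/(2D)$. We prove lower bounds for noisy queries and upper bounds for bounded coherence, so all results hold in both models.

## 5 Lower bounds for partially quantum tree search

In Section 5.1 we prove a general adversary bound. We apply it to random trees in Section 5.2 and to worst-case trees in Section 5.3.

### 5.1 A weighted adversary bound for noisy queries

Consider a random pair $(x,y)$ of instances, with $x$ satisfiable and $y$ unsatisfiable, and let $\Delta=\{a:x(a)\ne y(a)\}$. Each $a\in\Delta$ carries a random weight $\theta_a>0$. Each $x$ comes with a set of addresses $G(x)$, its *zone*, such that always $\Delta\subseteq G(x)$. We write $\mathbb E[X;E]$ for the expectation of $X$ times the indicator of the event $E$.

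**Lemma 5.1.** *Let $\mu$ be a probability distribution on unsatisfiable instances. Suppose that for every address $a$ and all values $x_0,y_0$ of $x,y$,*
$$\mathbb E[\theta_a;\ a\in\Delta,\ y=y_0]\le\alpha\,\mu(y_0),\tag{1}$$
$$\mathbb E[\theta_a^{-1};\ a\in\Delta\mid x=x_0]\le\beta,\tag{2}$$
$$\Pr[a\in G(x),\ y=y_0]\le\zeta\,\mu(y_0).\tag{3}$$
*If a $D$-limited algorithm is correct on all values of $x$ and $y$, then its expected number $Q$ of queries on an instance drawn from $\mu$ satisfies*
$$Q=\Omega\!\left(\min\left\{\frac1{D\alpha\beta},\ \frac1{\sqrt{\alpha\beta\zeta}}\right\}\right).$$

*Proof.* Execute the algorithm at noise rate $p=\min\{1/(2D),\sqrt{\alpha\beta/\zeta}\}$. Stop it after a fixed number of steps, large enough that its error is at most $0.35$ on the finitely many values of $x$ and $y$. If it halts earlier, let it query a dummy address that is not counted, lies in no zone, and has the same answer in all instances. Defer the algorithm's own measurements.

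Let $\Pi_a$ project the address register onto $a$. A query to an instance $f$ is the isometry
$$V_f=\sqrt{1-p}\;O_f\otimes|\mathrm{none}\rangle+\sqrt p\,\sum_aO_f\Pi_a\otimes|a\rangle .$$
The last register is a record that the algorithm can read but not change. Let $\psi_t^f$ be the state before step $t$. Summing over real addresses,
$$\sum_f\mu(f)\sum_{t,a}\|\Pi_a\psi_t^f\|^2\le Q.\tag{4}$$

Fix $(x,y)$, and put $G=G(x)$ and $\Pi_G=\sum_{a\in G}\Pi_a$. For $f\in\{x,y\}$, let $\phi_t^f$ be the projection of $\psi_t^f$ onto the records that contain no address of $G$. Then $\|\Pi_a\phi^y_t\|\le\|\Pi_a\psi^y_t\|$, and $\phi_t^x$ depends on $x$ alone.

The vectors $\phi_t^f$ evolve under the operators $V'_f$ obtained from $V_f$ by deleting the terms with $a\in G$ from the sum. Since $x$ and $y$ agree outside $G$,
$$V_x'^\dagger V_x'=I-p\Pi_G,\qquad V_y'^\dagger V_x'=I-p\Pi_G+(1-p)\sum_{a\in\Delta}(O_y^\dagger O_x-I)\Pi_a .$$
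By the first identity, step $t$ lowers $\|\phi^x_t\|^2$ by $p\|\Pi_G\phi_t^x\|^2$. Hence
$$\sum_t\|\Pi_G\phi_t^x\|^2\le1/p.\tag{5}$$
By the second, step $t$ changes $\langle\phi^y_t|\phi^x_t\rangle$ by at most
$$2\sum_{a\in\Delta}\|\Pi_a\psi_t^y\|\,\|\Pi_a\phi_t^x\|+p\,\|\Pi_G\psi_t^y\|\,\|\Pi_G\phi_t^x\|.\tag{6}$$

Sum (6) over $t$ and take expectations. By the Cauchy–Schwarz inequality and (1), (2), (4), (5), the first term contributes at most
$$2\Big(\mathbb E\sum_{t}\sum_{a\in\Delta}\theta_a\|\Pi_a\psi_t^y\|^2\Big)^{1/2}\Big(\mathbb E\sum_t\sum_{a\in\Delta}\theta_a^{-1}\|\Pi_a\phi_t^x\|^2\Big)^{1/2}\le2\sqrt{\alpha Q}\sqrt{\beta/p}.$$
By (3), (4) and (5), the second contributes at most $p\sqrt{\zeta Q}\sqrt{1/p}$. The choice of $p$ makes this at most $\sqrt{\alpha\beta Q/p}$.

The inner product starts at $1$. Splitting it according to the output bit shows that its final absolute value is at most $2\sqrt{0.35\cdot0.65}<0.96$. Therefore $3\sqrt{\alpha\beta Q/p}\ge0.04$, and $Q=\Omega(p/(\alpha\beta))$. ∎

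### 5.2 Random trees

**Theorem 5.2.** *Consider a monotone independent pruning model. Every $D$-limited algorithm that is correct on all instances of depth at most $L$ makes*
$$\Omega\big(\bar T/\max\{D^{1/3},\,D/w\}\big)$$
*queries in expectation on a tree drawn from the model. The implied constant is absolute.*

*Proof.* We mark a random leaf to obtain $x$, and prune one of its near ancestors to obtain $y$.

**The pair of instances.** Let $\mu$ be the law of the random tree, take $J$ from Lemma 2.4(c), and set
$$h=\min\{\lceil D^{2/3}\rceil,\ \lceil|J|/2\rceil\}.$$
Let $J'$ be $J$ without its first $h-1$ levels, so $|J'|\ge|J|/2\ge w/16$. On $J$ we have $1-\pi_j\ge1/4$. The expected number of leaves on the levels $J'$ is therefore
$$\Lambda=\sum_{j\in J'}W_j(1-\pi_j)\ge\bar T/128 .$$

Choose a tree $t$ and a leaf $z$ of $t$ with $|z|\in J'$, giving each such pair probability $\mu(t)/\Lambda$. Let $u$ be the ancestor $h-1$ levels above $z$. Given $z$, the subtree at $u$ consists of the $h$ nodes from $u$ to $z$ and $h-1$ side trees. The side trees are independent, unconditioned, and rooted on levels in $J$.

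By Lemma 2.4(a), the probability that some side tree has height at least $16h$ is at most $1/4$. Each level of a tree rooted in $J$ has expected size at most $2$. By Markov's inequality, the first $16h$ levels of the side trees hold more than $128h(h-1)$ nodes in total with probability at most $1/4$. So with probability at least $1/2$, the subtree at $u$ has at most $128h^2$ nodes. We condition on this event.

Let $x$ be $t$ with $z$ made a solution, and let $G(x)$ be the set of addresses with prefix $u$. Choose $c$ uniformly among the $h$ nodes from $u$ to $z$. Let $y$ be $t$ with the subtree $g$ at $c$ replaced by an infeasible leaf. Every address in $\Delta$ is a node of $g$, so $\Delta\subseteq G(x)$. For $a\in\Delta$, put $r=|a|-|c|$ and $\theta_a=2^r/(r+1)$.

**Condition (2).** Given $x$ and $a$, different choices of $c$ give different values of $r$. We may thus take $\beta=h^{-1}\sum_{r\ge0}(r+1)2^{-r}=4/h$.

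**Reversing the cut.** Fix a tree $y_0$ and a leaf $c_0$ of it with $|c_0|\in J$. Let $\mu'$ be the law of a subtree grown from $c_0$. The tree obtained by attaching $g$ to $y_0$ at $c_0$ has probability
$$\mu(y_0)\mu'(g)/(1-\pi_{|c_0|})\le4\mu(y_0)\mu'(g).$$
Let $Y(g)$ count the nodes of $g$ that lie on levels in $J$ and fewer than $h$ levels below $c_0$. The leaf $z$ must be one of them. The conditioning costs a factor of at most $2$, and the choice of $c$ has probability $1/h$. Hence, for every set $E$ of subtrees,
$$\Pr[y=y_0,\ c=c_0,\ g\in E]\le\frac{8\mu(y_0)}{\Lambda h}\,\mathbb E_{\mu'}[Y;E].\tag{7}$$

**Condition (3).** Since $\mathbb E_{\mu'}Y\le2h$, (7) gives $\Pr[y=y_0,c=c_0]\le16\mu(y_0)/\Lambda$. If $a\in G(x)$ and $y=y_0$, then $c$ lies below a prefix of $a$ whose subtree in $y_0$ has at most $128h^2$ nodes. These subtrees are nested, so $y_0$ and $a$ leave at most $128h^2$ possibilities for $c$. We may take $\zeta=2^{11}h^2/\Lambda$.

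**Condition (1).** If $a\in\Delta$ and $y=y_0$, then $c$ is the unique leaf $c_0$ of $y_0$ that is a prefix of $a$. This determines $r$. Under $\mu'$, the address $a$ is a node with probability $2^{-r}W_{|a|}/W_{|c_0|}\le2^{1-r}$.

Conditioned on this, $g$ consists of $r$ proper ancestors of $a$ and $r+1$ unconditioned subtrees. The ancestors contribute at most $h$ to $Y$. A subtree contributes at most $2h$ in expectation if its root lies on a level in $J$, and nothing otherwise. So the conditional expectation of $Y$ is at most $3h(r+1)$, and (7) gives
$$\Pr[a\in\Delta,\ y=y_0]\le48\,(r+1)2^{-r}\mu(y_0)/\Lambda .$$
We may take $\alpha=48/\Lambda$.

**Conclusion.** Lemma 5.1 gives $Q=\Omega(\bar T\min\{h/D,\ h^{-1/2}\})$. The theorem follows because $\min\{D^{2/3},w/16\}\le h\le2D^{2/3}$. ∎

### 5.3 Worst-case trees

**Hidden-path trees.** Let $N=2^n$ and $k=2^b$, with $n\ge0$ and $b\ge1$. Let $\ell\ge1$ and $H=\ell b$. Take strings $u_1,\dots,u_N\in\{0,1\}^H$, each read as $\ell$ blocks of $b$ bits.

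The tree is complete down to level $n$. Write an address below the $i$-th node of that level as $(i,v)$, with $|v|\le H$. Say that $v$ *follows* a string if its $\lfloor|v|/b\rfloor$ complete blocks form a prefix of that string. The node $(i,v)$ is internal exactly when $|v|<H$ and $v$ follows $u_i$. Each of the $N$ groups thus consists of $\ell$ stages, and each stage is a complete binary tree with $k$ leaves, one of which lies on the hidden path. Either there is no solution, or the only solution is one of the leaves $(i,u_i)$.

**Lemma 5.3.** *A $D$-limited algorithm that is correct on all these instances makes $\Omega(\min\{N\ell^2k/D,\ N\ell\sqrt k\})$ expected queries on one of them.*

*Proof.* Let $y$ be the unsatisfiable instance with uniformly random strings, and let $\mu$ be its law. Choose $i\in\{1,\dots,N\}$ and $j\in\{0,\dots,\ell-1\}$ uniformly. Obtain $u_i'$ from $u_i$ by resampling all blocks after the first $j$. Let $x$ use $u_i'$ in place of $u_i$, with solution $(i,u_i')$. Its zone is the set of addresses in group $i$, so $\zeta=1/N$.

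An address $a=(i,v)$ with $r$ complete blocks lies in $\Delta$ only if $r>j$ and $v$ follows $u_i'$ or $u_i$. Put $\theta_a=k^{(r-j)/2}$ if $v$ follows $u'_i$, and $\theta_a=k^{-(r-j)/2}$ otherwise.

Given $y$, $i$ and $j<r$, the string $v$ follows $u_i'$ with probability at most $k^{-(r-j)}$. The conditional value of $\mathbb E[\theta_a;a\in\Delta]$ is therefore at most $2k^{-(r-j)/2}$. Given $x$, the index $j$ is still uniform and the blocks of $u_i$ after the first $j$ are uniform. So the same bound holds for $\mathbb E[\theta_a^{-1};a\in\Delta]$ given $x$ and $j$.

Since $\sum_{d\ge1}k^{-d/2}\le4/\sqrt k$, Lemma 5.1 applies with $\beta=8/(\ell\sqrt k)$ and $\alpha=\beta/N$. ∎

**Theorem 5.4.** *Let $2L\le T\le2^{L/2}$. A $D$-limited algorithm that is correct on all instances with at most $T$ nodes and depth at most $L$ needs $\Omega(\min\{T,TL/D\})$ queries in the worst case.*

*Proof.* Take $k=2$ and $\ell=\lfloor L/2\rfloor$, and let $N$ be the largest power of two with $2N(\ell+1)\le T$. The hidden-path trees have $2N(\ell+1)-1$ nodes and depth $n+\ell\le L$. Since $N\ell=\Omega(T)$, Lemma 5.3 gives the bound. ∎

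The construction can also be fitted under any given height profile.

**Theorem 5.5.** *Let $m$ be the profile of a tree with $T$ nodes. Let $2\le s\le D$ and $8sD\le T$, and suppose $m(\lceil D/s\rceil)>T/s^2$. A $D$-limited algorithm that is correct on all instances whose profile is pointwise at most $m$ needs $\Omega(T/(s\log s))$ queries in the worst case.*

*Proof.* Put $h=\lceil D/s\rceil$, so $h\le2D/s$. Let $k=2^b$ satisfy $s^2\log_2(2s)\le k<2s^2\log_2(2s)$. Then $b=\Theta(\log s)$ and $b\ge\max\{3,\log_2(2s)\}$.

Suppose first that $h<4b$, so that $D=O(s\log s)$. Let $y$ be the given tree without solutions, and let $x$ make a uniformly random leaf $z$ a solution. There are at least $T/2$ leaves. Lemma 5.1 applies with $G(x)=\{z\}$, $\theta_z=\beta=1$ and $\alpha=\zeta=2/T$. It gives $\Omega(T/D)$, which suffices.

Otherwise let $\ell=\lfloor h/(4b)\rfloor$, so that $3\le H=\ell b\le h/4$. Let $N=2^n$ be the largest power of two with
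$$2N(H+2)\le m(H),\qquad 8N\ell k\le T.\tag{8}$$
The value $N=1$ qualifies. Indeed, some node has height $h$, so $m(H)\ge h-H+1\ge2H+4$, and also $8\ell k\le4hs^2\le T$. Since $m(H)>T/s^2$ and $s^2b=O(k)$, we have $N\ell k=\Omega(T)$. Lemma 5.3 now gives
$$\Omega(T\min\{\ell/D,\ k^{-1/2}\})=\Omega(T/(s\log s)).$$

It remains to check that the profile $m'$ of the hidden-path trees is at most $m$. Every non-root node of height at least $j$ is a child of a node of height at least $j+1$. Hence $m(j)+1\le2(m(j+1)+1)$, and
$$m(j)+1\ge2^{i-j}(m(i)+1)\quad\text{for }j\ge i.\tag{9}$$

Let $j\le H$. At most $N(H+2)$ nodes lie above level $n$ or on a hidden path. Each stage has at most $2k2^{-j}$ other nodes of height at least $j$. By (8), (9) and $m(j)\ge1$,
$$m'(j)\le N(H+2)+2N\ell k2^{-j}\le\frac{m(j)}2+\frac{m(j)+1}4\le m(j).$$
For $j>H$, either $m'(j)=0$, or $m'(j)+1=2N2^{H-j}\le m(j)+1$ by (8) and (9). ∎

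## 6 Nearly optimal partially quantum tree search

We now give one algorithm that matches the three lower bounds. It combines the chunky and bounded-depth strategies of [1]. Chunky search spends most of its queries locating the boundary of each chunk. We instead split a large subtree along the path to a random node, which can be found at about the cost of searching one chunk.

**Theorem 6.1.** *Given $L$, $D$ and an integer $1\le h\le L+1$, an algorithm of coherence $D$ achieves the following with*
$$B=\tilde O\big(Th/D+m(h)D/h+D\big).$$
*On an unsatisfiable instance it reports that there is no solution, after at most $B$ queries in expectation. On a satisfiable instance it returns a solution within $B$ queries with probability at least $2/3$. For $h=L+1$ the same holds with $B=\tilde O(T_{\mathcal A}L/D+LD)$.*

### 6.1 Background

We use three published routines. Each applies to a locally accessible binary tree of depth at most $n$, takes a size parameter $\tau$, and errs with probability at most $1/10$.

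- *Size estimation* [4, Thm. 2] distinguishes at most $\tau$ nodes from at least $2\tau$ nodes with $O(\sqrt{\tau n})$ queries.
- *Detection* [2, Thm. 1] decides whether a tree with at most $\tau$ nodes has a marked node with $O(\sqrt{\tau n})$ queries.
- *Unique finding* [2, Thm. 2] returns the marked node of a tree with at most $\tau$ nodes, exactly one of them marked, with $O(\sqrt{\tau n}\log^3n)$ queries.

We cut each routine off at its budget and execute it as one run. Let $\chi$ be the largest integer for which all three fit into $D$ queries when $\tau\le4\chi$ and $n\le4h$.

If $\chi<12h$, then $D=\tilde O(h)$ and classical backtracking already proves the theorem. So assume $\chi\ge12h$. Then $D=\Omega(h)$ and $D/\chi=\tilde O(h/D)$.

### 6.2 The algorithm

Let $S_j(v)$ be the subtree at $v$, truncated $j$ levels below $v$. A *target* for $v$ is a node of $S_{2h}(v)$ that is a solution or lies exactly $2h$ levels below $v$.

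A *batch* is a sequence of at most $2h+2$ nodes in depth-first order, none an ancestor of another. It is *light* if its members have no targets and their subtrees have at most $\chi$ nodes in total. Otherwise it is *heavy*. The same words apply to a single node.

**Subroutine: Testing a batch.** Put $\lambda=1+\lceil\log_2(2h+2)\rceil$ and $\delta=1/(10\lambda(L+1))$. The routine Test$(A)$ joins the trees $S_{2h}(v)$, $v\in A$, under a balanced tree of at most $2h+1\le\chi/2$ dummy nodes.

Size estimation distinguishes a forest of at most $\chi$ nodes ("small") from one of at least $3\chi$ nodes ("large"). If the answer is "small", detection looks for a target. The batch is *discarded* if the answer is "small" and no target is detected.

Take majorities over $O(\log L)$ runs. Then a light batch is discarded with probability at least $1-\delta$. A batch with a solution below it has a target, so it is discarded with probability at most $\delta$.

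**Subroutine: Probing a node.** The routine Probe$(v)$ applies size estimation to the trees $S_j(v)$ in a binary search over $0\le j\le2h$. It finds $j$ such that $S_j(v)$ was declared small, and either $j=2h$ or $S_{j+1}(v)$ was declared large. We amplify so that all answers are valid with probability at least $3/4$.

It then tosses a fair coin and lets $U$ be either all nodes of $S_j(v)$ or the targets in $S_j(v)$. It returns a sample from $U$, drawn by the following lemma, which is proved in Appendix B.

**Lemma 6.2.** *Let $U$ be a nonempty, locally recognizable set of nodes in a tree of depth at most $2h$ with fewer than $3\chi$ nodes. Using $O(\log^2L)$ runs, one can output each element of $U$ with probability at least $1/(16|U|)$.*

The search starts with the batch containing only the root. It reports that there is no solution if this call returns.

> **Algorithm 1:** Search$(A)$
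>
> 1. If Test$(A)$ discards $A$, return.
> 2. If $|A|>1$, call Search on the first half of $A$, then on the second half, and return.
> 3. Otherwise $A=(v)$. Walk classically from $v$ along the address given by Probe$(v)$, for at most $2h$ steps and stopping at any leaf. The visited nodes, including $v$, are now *open*. If one is a solution, output it and halt.
> 4. Form the *list* of unopened children of the visited nodes, in depth-first order. If it is nonempty, call Search on it.

We count the initial batch as a list too. Each node is opened at most once, belongs to at most one list, and belongs to at most $\lambda$ tested batches. The algorithm always halts and never outputs a false solution.

### 6.3 Analysis

**Landmarks.** Put $\kappa=\lfloor\chi/12\rfloor$. Working upwards from the leaves, let $K(v)$ consist of $v$ and the sets $K(c)$ of those children $c$ that are not landmarks. Declare $v$ a *landmark* if $|K(v)|\ge\kappa$ or $K(v)$ has height at least $2h-1$. By induction, every $K(v)$ has fewer than $\chi/6$ nodes and height at most $2h-1$.

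Distinct landmarks have disjoint sets $K(v)$. Each of these sets contains $\kappa$ nodes, or contains $h$ nodes whose height in the full tree is at least $h$. Hence a descendant-closed set of $T'$ nodes, $m'$ of which have height at least $h$, contains
$$O(T'/\chi+m'/h)\tag{10}$$
landmarks. Any downward path from $v$ that leaves $K(v)$ contains a landmark.

**Probes make progress.** We claim that a probe at a heavy node $v$ opens a landmark or a solution with probability at least $1/100$, whatever happened before. Assume the binary search received valid answers, so that $|S_j(v)|<3\chi$.

If $|S_j(v)|>\chi/3$, then at least half of $S_j(v)$ lies outside $K(v)$. A sample from all its nodes leaves $K(v)$ with probability at least $1/32$.

If $|S_j(v)|\le\chi/3$, then $|S_{j+1}(v)|\le3|S_j(v)|\le\chi$, which forces $j=2h$. Since $v$ is heavy, it then has a target. A sample from the targets returns one with probability at least $1/16$, and every target is a solution or lies outside $K(v)$.

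In both cases the probe succeeds with probability at least $\frac34\cdot\frac12\cdot\frac1{32}>\frac1{100}$.

**The first solution survives.** Let $z$ be the first solution in depth-first order, if there is one. At most $\lambda(L+1)$ tested batches contain an ancestor of $z$. With probability at least $9/10$, none of them is discarded. We count the calls to Search until the algorithm halts or such a discard occurs.

Call a node *early* if it precedes $z$ in depth-first order and is not an ancestor of $z$. In an unsatisfiable instance, all nodes are early. The early nodes form a descendant-closed set. Suppose there are $T'$ of them, $m'$ of height at least $h$, and put $E=T'/\chi+m'/h$. Batches are processed in depth-first order, so every counted batch contains an ancestor of $z$ or consists of early nodes.

**Counting calls.** There are four kinds of batches.

1. *Batches containing an ancestor of $z$.* Let $R$ be the number of probes at ancestors of $z$. There are at most $\lambda(R+1)$ such batches. Always $R\le L+1$. By the claim and (10), also $\mathbb ER=O(T/\chi+m(h)/h+1)$.

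2. *Early batches containing a heavy node.* By the claim and (10), the expected number of probes at heavy early nodes is $O(E)$. The heavy early nodes that enter a list but are never probed have disjoint subtrees, each containing a landmark. So there are $O(E)$ of those as well. This gives $O(\lambda E)$ batches in expectation.

3. *Heavy early batches of light nodes.* Each has more than $\chi$ descendants and comes from a list created by probing a heavy node. The light nodes in such lists have disjoint subtrees, because a light node has no heavy descendant. There are at most $\lambda T'/\chi$ such batches.

4. *Light batches.* A call on a light batch makes further calls with probability at most $\delta\le1/4$. It then makes at most two, both on light batches. It therefore leads to $O(1)$ calls in expectation, and light batches change the total by a constant factor.

The expected number of calls is thus $O(\lambda(E+\mathbb ER+1))$, and each uses $O(D\log^2L)$ queries. Since $D/\chi=\tilde O(h/D)$, the expected number of queries is
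$$\tilde O\big(T'h/D+m'D/h+D(\mathbb ER+1)\big).$$
The first bound of Theorem 6.1 follows from $T'\le T$, $m'\le m(h)$ and the estimate of $\mathbb ER$. The second follows from $T'\le T_{\mathcal A}$, $m'=0$ and $R\le L+1$. On a satisfiable instance, Markov's inequality shows that a solution is found within five times the expected cost with probability at least $1-\frac15-\frac1{10}>\frac23$. ∎

### 6.4 Comparison with the lower bounds

**Corollary 6.3.** *Algorithms of coherence $D$ achieve the following, given the parameters involved.*

(a) *For every independent pruning model, $\tilde O(\bar T/D^{1/3}+D)$ expected queries suffice. For a monotone model, so do $\tilde O(\bar Tw\log(2D)/D+D)$. These algorithms are correct on all instances of depth at most $L$.*

(b) *If $D\le\sqrt{TL}$, then $\tilde O(\min\{T,TL/D\})$ queries suffice for instances with at most $T$ nodes and depth at most $L$.*

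(c) *Let $m$ be the profile of a tree with $T$ nodes, with $2\le s\le D$, $8sD\le T$ and $m(\lceil D/s\rceil)\le T/s^2$. Then $\tilde O(T/s)$ queries suffice for instances whose profile is pointwise at most $m$.*

*Proof.* We apply Theorem 6.1. A value of $h$ above $L+1$ may be replaced by $L+1$, since $m(L+1)=0$.

For (a), take $h=\lceil D^{2/3}\rceil$ and use Lemma 2.4(a). Alternatively, take $h=\lceil8w\log_2(2D)\rceil$, for which Lemma 2.4(b) gives $\mathbb E\,m(h)\le8\bar T/D^2$.

For (b), take $h=L+1$, or use classical backtracking if $D\le L$. For (c), take $h=\lceil D/s\rceil$. In these two cases we stop once the budget is spent and report that there is no solution. ∎

Part (a) matches Theorem 5.2 up to $\mathrm{polylog}(LD)$ whenever $D\le\bar T/\max\{D^{1/3},D/w\}$. Parts (b) and (c) are the counterparts of Theorems 5.4 and 5.5. For $D\le\sqrt{T_{\mathcal A}}$, Theorem 6.1 also gives $\tilde O(T_{\mathcal A}L/D)$, so the factor $L$ gained over chunky search is kept when the search stops at the first solution.

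## 7 Conclusions

In black-box backtracking, the value of a limited coherence time depends on how many nodes have large height. Under independent pruning with two-way branching, a speedup of $D^{1/3}$ is available up to logarithms, as long as the search takes more than one run. When pruning does not weaken with depth, nothing better is possible until $D$ reaches about $w^{3/2}$. For worst-case trees in the range of Theorem 5.4, the speedup begins only when $D$ exceeds the depth.

We have not determined the logarithmic factors, and those in our algorithm are large. For non-monotone pruning we have only the upper bound. Our lower bounds charge classical and quantum calls equally, and it would be useful to give them separate budgets. Finally, the lower bounds do not restrict algorithms that use the internal structure of the constraints, such as the quantum filtering algorithms of [1].

## A Heights in random trees

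Here we prove Lemma 2.4. Note that $\mathbb E\,m(h)=\sum_jW_jq_j(h)$.

**Part (a).** If $W_{j+h}=0$, then $W_jq_j(h)=0$. Otherwise put $f_i=W_{j+i}\,q_{j+i}(h-i)$ for $0\le i\le h$, where $q_{j+h}(0)=1$. For $i<h$, write $q=q_{j+i+1}(h-i-1)=f_{i+1}/W_{j+i+1}$. Then $q_{j+i}(h-i)=\pi_{j+i}(2q-q^2)$, so $f_i=f_{i+1}(1-q/2)$. It follows that
$$\frac1{f_i}\ge\frac1{f_{i+1}}+\frac1{2W_{j+i+1}}.$$
Summing over $i$ and comparing the harmonic and arithmetic means,
$$W_jq_j(h)\le2\Big(\sum_{i=1}^h\frac1{W_{j+i}}\Big)^{-1}\le\frac2{h^2}\sum_{i=1}^hW_{j+i}.$$
Summing over $j$ gives $\mathbb E\,m(h)\le2\bar T/h$. The right side is at most $2W/h$, which gives the bound on $q_j(h)$.

**Parts (b) and (c).** In a monotone model the ratios $W_{j+1}/W_j=2\pi_j$ do not increase. So $J_0=\{j:W_j\ge W/2\}$ is an interval, say of $n$ levels, and it contains a level $j^*$ with $W_{j^*}=W$. The levels $j^*\pm n$ lie outside $J_0$, and monotonicity of the ratios yields
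$$W_{j^*\pm i}\le W2^{-\lfloor i/n\rfloor}\qquad(i\ge0).$$
Thus $nW/2\le\bar T\le4nW$, that is, $w/4\le n\le2w$.

We have $W_jq_j(h)\le\min\{W_j,W_{j+h}\}$, and one of $j$ and $j+h$ is at distance at least $h/2$ from $j^*$. Hence
$$\mathbb E\,m(h)\le2\sum_{|i-j^*|\ge h/2}W_i\le8nW2^{-\lfloor h/(2n)\rfloor}\le32\,\bar T\,2^{-h/(4w)},$$
which is (b).

If $j-1$ and $j$ both lie in $J_0$, then $(2\pi_j)^2\le W_{j+1}/W_{j-1}\le2$, so $j\in J$. Thus $J$ omits at most the first level of $J_0$. It contains $j^*$, since $2\pi_{j^*}\le1$. So $J$ is an interval with $|J|\ge n/2\ge w/8$. ∎

## B Sampling a node

Here we prove Lemma 6.2. Draw a pairwise independent hash function from relative addresses of length at most $2h$ to $\{0,1\}^{2h+3}$. Let $U_i$ be the set of elements of $U$ whose hash begins with $i$ zeros. These sets are nested, and $U_0=U$.

Use detection and binary search to find the largest $i$ with $U_i\ne\emptyset$, and apply unique finding to that set. With $O(\log^2L)$ runs, the probability that no routine errs is at least $1/2$ for every hash function.

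Since $|U|<2^{2h+1}$, some $i\le2h+3$ satisfies $2|U|\le2^i<4|U|$. For each $u\in U$, pairwise independence gives
$$\Pr[U_i=\{u\}]\ge2^{-i}(1-|U|2^{-i})\ge\frac1{8|U|}.$$
In that event the last nonempty set is $\{u\}$, and the procedure outputs $u$ unless a routine errs. ∎
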